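\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\SD}{S_{\mathrm{D}}}

\title{A Short Proof that Halfspaces are Learnable with\\ Constant Malicious Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
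Shen (ALT 2025) proved that halfspaces can be PAC learned in polynomial time under a constant rate of malicious noise, when the data have a margin and come from a log-concave mixture. We give a short proof of this theorem for the same algorithm, assumptions and sample size. Earlier analyses combine the optimality conditions of the hinge loss with the dense pancake condition, and we need neither. Comparing two objective values produces one well-classified sample in each mixture component, and that one sample certifies the whole component. The admissible noise rate improves from $2^{-32}$ to $2^{-20}$ along the way.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns learning a halfspace from training data of which a constant fraction is written by an adversary. The target is a unit vector $w^*\in\R^d$. A clean sample $(x,y)\sim D$ consists of an instance $x\sim D_X$ and the label $y=\sign(w^*\cdot x)$. A hypothesis $w$ has error rate $\err_D(w):=\Pr_{(x,y)\sim D}(\sign(w\cdot x)\neq y)$. The noise model goes back to \cite{Val85,KL93}.

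\begin{definition}[Learning with malicious noise]
The oracle $\mathrm{EX}(D,w^*,\eta)$ tosses an independent coin for each request. With probability $1-\eta$ it supplies a fresh clean sample. Otherwise it supplies a \emph{dirty} sample, which is any element of $\R^d\times\{-1,1\}$ picked by an all-knowing adversary. Given $\epsilon$ and $\delta$, the learner must output a unit vector $\hat w$ that has $\err_D(\hat w)\le\epsilon$ with probability at least $1-\delta$.
\end{definition}

For unrestricted $D$, learning requires $\eta=O(\epsilon)$ \cite{KL93}. Talwar \cite{Tal20} showed that a margin $\gamma$ together with a log-concave mixture marginal allows a rate of order $\gamma$. Shen \cite{She25} raised this to an absolute constant by reweighting the samples before minimizing the hinge loss.

Both proofs study subgradients at the minimizer rather than the value of the loss. There is a natural reason for this: under constant noise the average loss is only a small constant, which seems too weak to give error $\epsilon$. We ask whether the value of the loss is enough after all, and show that it is.

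\subsection{Main results}

We keep the two assumptions of \cite{She25}.

\begin{assumption}[Large-margin]\label{as:margin}
Every clean sample $(x,y)$ that is drawn satisfies $y\,w^*\cdot x\ge\gamma$.
\end{assumption}

\begin{assumption}[Log-concave mixtures]\label{as:mix}
$D_X=\frac1k\sum_{j=1}^kD_j$, where $D_j$ is log-concave, its mean satisfies $\norm{\mu_j}\le r$, and its covariance satisfies $\Sigma_j\preceq\frac1dI_d$.
\end{assumption}

\begin{theorem}[Main result]\label{thm:main}
Let $\epsilon\in(0,\frac23)$ and $\delta\in(0,1)$. Let Assumptions~\ref{as:margin} and~\ref{as:mix} hold with
\[
\gamma\ge\frac{16\log(2/\epsilon)}{\sqrt d},\qquad r\le2\gamma,\qquad k\le64,
\]
and let $\eta\le\eta_0\le2^{-20}$. Then Algorithm~\ref{alg:main}, using $n=\lceil2^{17}d\log^4\frac{8d}{\epsilon\delta}\rceil$ samples, runs in polynomial time and with probability at least $1-\delta$ outputs $\hat w$ with $\err_D(\hat w)\le\epsilon$.
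\end{theorem}

\begin{remark}[Comparison with \cite{She25}]
Algorithm~\ref{alg:main} is Shen's algorithm, and $\eta_0$ is the bound on the noise rate that it takes as input. The main theorem of \cite{She25} is the case $\eta_0\le2^{-32}$. As in that paper, the margin is needed only on the samples actually drawn. Our contribution is the proof; Table~\ref{tab:comp} compares it with earlier ones.
\end{remark}

\begin{remark}[Tools]
The error analysis quotes three standard inequalities, all stated in Appendix~\ref{app:useful}: Hoeffding's inequality, the matrix Chernoff inequality, and the tail bound for a log-concave variable on the line. The last is the only use of log-concavity.
\end{remark}

\begin{table}[t]
\centering\small
\caption{Analyses of the hinge loss under margin and mixture assumptions.}\label{tab:comp}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Work & Setting & Use of optimality & From samples to $D$\\
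\hline
\cite{Tal20} & $\eta=\Omega(\gamma)$ & KKT conditions & dense pancakes\\
\cite{She25} & $\eta=\Omega(1)$ & KKT conditions & dense pancakes\\
\cite{ZS25} & sparse & KKT conditions & dense pancakes\\
\cite{AZ26} & multiclass & KKT conditions & dense pancakes\\
\textbf{This work} & $\eta=\Omega(1)$ & comparing two values & one sample per component\\
\hline
\end{tabular}
\end{table}

\subsection{Overview of our techniques}

Let $\hat v$ minimize the reweighted hinge loss over the ball of radius $1/\gamma$, and let $v^*:=w^*/\gamma$.

\medskip\noindent\textbf{1) The loss is too small to give up a component.}
The vector $v^*$ pays only for dirty samples, and the weights limit that cost to $n/160$. The minimizer pays no more. Each component has at least $n/72$ samples, so its average weighted loss is at most $\frac12$.

\medskip\noindent\textbf{2) One sample certifies its component.}
By averaging, each component contains a sample that has small loss and lies close to $\mu_j$ along both $\hat v$ and $v^*$. Hence $\hat v\cdot\mu_j$ and $v^*\cdot\mu_j$ have the same sign and exceed $\frac18$ in absolute value. A distance of $\frac18$ is at least $2\log(2/\epsilon)$ standard deviations, so the two halfspaces agree on all but an $\epsilon$ fraction of $D_j$.

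\medskip
Apart from counting samples, the argument needs one fact about the data: each component has a small empirical second moment around its mean. The same fact shows that the weights exist.

\subsection{Related works}

The closest work is \cite{She25}, which builds on \cite{Tal20}. Their framework has been extended to sparse halfspaces \cite{ZS25}, to multiclass classifiers under nasty noise \cite{AZ26}, and to outlier removal by higher moments \cite{Li26}. These papers prove results that we do not address, and all of them rely on gradient bounds and dense pancakes. We know of no earlier proof of Shen's theorem that avoids these tools.

Several of our ingredients are borrowed. Removing outliers by their variance appears in \cite{KLS09}. Awasthi, Balcan and Long \cite{ABL17} introduced the soft version and bounded the hinge loss of dirty samples by the Cauchy--Schwarz inequality; our Lemma~\ref{lem:loss} is that argument. The use of matrix Chernoff bounds to show that the weights exist comes from \cite{She21,She25}. Bounding the error of a linear classifier through its values at the component means is the usual calculation for Gaussian mixtures (see, e.g., \cite{WT20}), and the same concentration underlies the pancakes of \cite{Tal20}. What we add is the link between these steps, Lemma~\ref{lem:witness}, and the observation that one second-moment condition supports the entire analysis.

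\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:guarantee} states the intermediate results and deduces Theorem~\ref{thm:main}, and Section~\ref{sec:con} concludes. The intermediate results are proved in Appendices~\ref{app:det} and~\ref{app:stat}.

\section{Preliminaries}\label{sec:prelim}

The hypotheses of Theorem~\ref{thm:main} are in force from now on, and logarithms are natural. We identify a sample $(x_i,y_i)$ with its index $i$. For a sample set $S$ and weights $q\in[0,1]^S$, the hinge loss and its reweighted sum are
\[
\ell_i(v):=\max\{0,\,1-y_i\,v\cdot x_i\},\qquad \ell(v;q\circ S):=\sum_{i\in S}q_i\,\ell_i(v).
\]

Put $L:=\log\frac{8d}{\epsilon\delta}$, $T:=\log\frac{9n}{\delta}$ and $B:=2r+T$. The hypotheses immediately give
\begin{equation}\label{eq:easy}
e^{L}\ge12d/\delta,\qquad L\ge2,\qquad n\ge2^{20}L,\qquad T\ge10,\qquad\gamma\sqrt d\ge16 .
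\end{equation}
We need one more estimate. Since $9n/\delta\le2^{17}\cdot L^4\cdot12d/\delta\le e^{5L}e^{2L}e^{L}$, we have $B\le4\gamma+8L\le\frac52\gamma\sqrt d\,L$, and therefore
\begin{equation}\label{eq:B}
LB^2\le4\gamma^2dL^4\le2^{-15}\gamma^2n .
\end{equation}

\section{Main Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} restates the algorithm of \cite{She25}, with its soft outlier removal subroutine written out as Step~3. Our analysis applies to every feasible $q$ and every minimizer $\hat v$. If no feasible $q$ exists, or if $\hat v=0$, the output may be any unit vector.

\begin{algorithm}[ht]
\caption{Reweighted hinge loss minimization \cite{She25}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Oracle $\mathrm{EX}(D,w^*,\eta)$ and parameters $\epsilon,\delta,\gamma,r,\eta_0$.
\STATE Request $n$ samples.
\STATE Let $S$ consist of those with $\norm{x_i}\le r+T$.
\STATE With $\bar\sigma^2:=2(\frac1d+r^2)$, find $q\in[0,1]^S$ such that
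\begin{equation}\label{eq:lp}
\sum_{i\in S}(1-q_i)\le2\eta_0|S|,\qquad\sup_{\norm{w}\le1}\sum_{i\in S}q_i(w\cdot x_i)^2\le\bar\sigma^2|S| .
\end{equation}
\STATE Let $\hat v$ minimize $\ell(v;q\circ S)$ over $\norm{v}\le1/\gamma$.
\RETURN $\hat w:=\hat v/\norm{\hat v}$.
\end{algorithmic}
\end{algorithm}

For the analysis, generate each clean instance by first picking a uniform index $j$ and then drawing from $D_j$. This gives a partition $S=S_1\cup\dots\cup S_k\cup\SD$. Here $S_j$ contains the clean samples from $D_j$ that survive Step~2, and $\SD$ contains the surviving dirty samples.

\section{Performance Guarantees}\label{sec:guarantee}

We isolate a condition on $S$ under which the algorithm always succeeds, and then show that the condition is likely to hold.

\subsection{Deterministic results}

\begin{assumption}[Regular sample]\label{as:reg}
The following hold for all $1\le j\le k$:
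\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\SD|\le1.8\,\eta n+L$;
\item $|S_j|\ge0.9\,n/k$;
\item $\sum_{i\in S_j}\big(v\cdot(x_i-\mu_j)\big)^2\le|S_j|/64$ whenever $\norm{v}\le1/\gamma$.
\end{enumerate}
\end{assumption}

By \eqref{eq:easy} and the bounds on $\eta$ and $k$, parts (a) and (b) imply
\begin{equation}\label{eq:sizes}
|\SD|\le2^{-18}n,\qquad|S_j|\ge n/72,\qquad|S|\ge0.9\,n .
\end{equation}

\begin{theorem}[Main deterministic result]\label{thm:det}
Under Assumption~\ref{as:reg}, the output of Algorithm~\ref{alg:main} satisfies $\err_D(\hat w)\le\epsilon$.
\end{theorem}

The theorem rests on three lemmas. The first says that Step~3 succeeds, and the other two are the steps described in the overview. Recall that $v^*=w^*/\gamma$.

\begin{lemma}\label{lem:feasible}
Under Assumption~\ref{as:reg}, the program \eqref{eq:lp} is feasible.
\end{lemma}

\begin{lemma}\label{lem:loss}
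Under Assumption~\ref{as:reg}, $\ell(\hat v;q\circ S)\le n/160$.
\end{lemma}

\begin{lemma}\label{lem:witness}
Under Assumption~\ref{as:reg}, for each $j$ there is $s_j\in\{-1,1\}$ with
\[
s_j\,\hat v\cdot\mu_j>\tfrac18\qquad\text{and}\qquad s_j\,v^*\cdot\mu_j>\tfrac18 .
\]
\end{lemma}

\subsection{Statistical results}

\begin{proposition}\label{prop:reg}
Assumption~\ref{as:reg} holds with probability at least $1-\delta$.
\end{proposition}

The proof uses only the means and covariances of the components. In particular, it allows Step~2 to discard some clean samples.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The error bound is Theorem~\ref{thm:det} combined with Proposition~\ref{prop:reg}.

For the running time, Steps~3 and~4 are convex programs. Step~3 amounts to minimizing $\lmax(\gamma^{-2}\sum_{i\in S}q_ix_ix_i^\top)$ over the $q\in[0,1]^S$ that satisfy the first constraint in \eqref{eq:lp}. It suffices to solve both programs to additive error $1$. Indeed, their optimal values are at most $8.1n$ and $n/160$, while Appendix~\ref{app:det} needs only $9n$ and $n/144$. By \eqref{eq:B} we have $\norm{x_i}/\gamma\le\sqrt n$ on $S$, so the objectives are $\mathrm{poly}(n)$-Lipschitz in $q$ and in $\gamma v$, respectively. Projected subgradient descent therefore reaches this accuracy in polynomial time.
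\end{proof}

\section{Conclusion and Open Questions}\label{sec:con}

Constant noise tolerance follows from a constant bound on the average hinge loss, because a halfspace that fits one typical sample of a narrow component fits nearly all of it. The argument never examines the boundary of the constraint set. It would be interesting to see whether it also shortens the sparse and multiclass analyses of \cite{ZS25,AZ26}, where the optimality conditions are more involved.

\appendix

\section{Deterministic Results}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
For a unit vector $w$, part (c) and the triangle inequality in $\R^{S_j}$ give
\[
\sum_{i\in S_j}(w\cdot x_i)^2\le(r+\gamma/8)^2\,|S_j| .
\]
For $w=w^*$ the left side is at least $\gamma^2|S_j|$. Hence $\gamma\le r+\gamma/8$, so both $\gamma$ and $r+\gamma/8$ are at most $\frac87r$.

Give every clean sample weight $1$, and spread a total weight of $\min\{L,|\SD|\}$ evenly over $\SD$. By (a) and \eqref{eq:sizes}, $\sum_{i\in S}(1-q_i)\le1.8\,\eta n\le2\eta_0|S|$. All instances in $S$ have norm at most $B$, so \eqref{eq:B} gives
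\[
\sum_{i\in S}q_i(w\cdot x_i)^2\le(\tfrac87r)^2|S|+LB^2\le(\tfrac87r)^2\big(|S|+2^{-15}n\big)\le2r^2|S|\le\bar\sigma^2|S| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Since $\bar\sigma^2/\gamma^2\le2(\frac1{256}+4)\le8.1$, the constraint \eqref{eq:lp} gives $\sum_{i\in S}q_i(v^*\cdot x_i)^2\le9n$. The vector $v^*$ is feasible in Step~4, and by Assumption~\ref{as:margin} it has zero loss on clean samples. By the Cauchy--Schwarz inequality,
\[
\ell(\hat v;q\circ S)\le\ell(v^*;q\circ S)\le\sum_{i\in\SD}q_i\big(1+|v^*\cdot x_i|\big)\le|\SD|+\sqrt{|\SD|\cdot9n}.
\]
By \eqref{eq:sizes}, this is at most $(2^{-18}+3\cdot2^{-9})n\le n/160$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
For $i\in S_j$, define
\[
c_i:=\ell_i(\hat v)+|\hat v\cdot(x_i-\mu_j)|+|v^*\cdot(x_i-\mu_j)| .
\]
Sum over $S_j$ with the weights $q_i\le1$. The first term contributes at most $n/144\le|S_j|/2$, by Lemma~\ref{lem:loss} and \eqref{eq:sizes}. Each of the other two contributes at most $|S_j|/8$, by (c) and Cauchy--Schwarz. Together with the first constraint in \eqref{eq:lp}, this gives
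\[
\sum_{i\in S_j}q_ic_i\le\tfrac34|S_j|,\qquad\sum_{i\in S_j}q_i\ge|S_j|-2\eta_0n\ge0.9\,|S_j| .
\]
So some $i\in S_j$ has $c_i\le\frac56<\frac78$. This sample satisfies $y_i\,\hat v\cdot x_i\ge1-\ell_i(\hat v)$ and $y_i\,v^*\cdot x_i\ge1$. Therefore $y_i\,\hat v\cdot\mu_j$ and $y_i\,v^*\cdot\mu_j$ are both at least $1-c_i>\frac18$. Take $s_j=y_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The weights exist by Lemma~\ref{lem:feasible}, and $\hat v\ne0$ by Lemma~\ref{lem:witness}. Fix $j$ and draw a fresh $x\sim D_j$. By Lemma~\ref{lem:witness}, both $\hat v\cdot x$ and $v^*\cdot x$ have sign $s_j$ unless $|v\cdot(x-\mu_j)|>\frac18$ for some $v\in\{\hat v,v^*\}$. For either choice, $v\cdot x$ has variance at most $1/(\gamma^2d)$. Lemma~\ref{lem:tail} now yields
\[
\Pr_{x\sim D_j}\big(\sign(\hat w\cdot x)\neq\sign(w^*\cdot x)\big)\le2e^{1-\gamma\sqrt d/8}\le2e\,(\epsilon/2)^2\le\epsilon,
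\]
where the last step uses $\epsilon<\frac23$. Averaging over $j$ finishes the proof.
\end{proof}

\section{Statistical Results}\label{app:stat}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Attach to each request its noise coin, a component index, and an instance from that component, which is returned if the coin says ``clean''. These $n$ triples are i.i.d. The $i$-th triple alone determines whether $i\in S_j$, and in that case it also determines $x_i$. The bounds below therefore hold whatever the adversary does.

\medskip\noindent\textbf{Part (a).}
The size of $\SD$ is at most the number of coins that say ``dirty'', which has mean $\eta n$. By Lemma~\ref{lem:chernoff} in dimension one, with $\Lambda=1$ and $t=L$, part (a) fails with probability at most $e^{-L}$.

\medskip\noindent\textbf{Part (b).}
For $x\sim D_j$ we have $\E\norm{x-\mu_j}^2=\operatorname{tr}\Sigma_j\le1$. By Markov's inequality, Step~2 discards $x$ with probability at most $T^{-2}\le0.01$. Hence $\Pr(i\in S_j)\ge0.98/k$. By Lemma~\ref{lem:hoeffding} and \eqref{eq:easy}, part (b) fails for a given $j$ with probability at most
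\[
e^{-2n(0.08/k)^2}\le e^{-n/320000}\le e^{-3L}.
\]

\noindent\textbf{Part (c).}
Fix $j$. For $1\le i\le n$, let $M_i:=(x_i-\mu_j)(x_i-\mu_j)^\top$ if $i\in S_j$, and $M_i:=0$ otherwise. These matrices are independent and positive semidefinite, with $\lmax(M_i)\le B^2$ and $\E M_i\preceq\frac1k\Sigma_j\preceq\frac1{kd}I_d$. Apply Lemma~\ref{lem:chernoff} with $t=3L$. Except with probability $de^{-3L}$,
\[
\lmax\Big(\sum_{i=1}^nM_i\Big)\le\frac{1.8\,n}{kd}+3LB^2\le\frac{1.8+1.5}{256}\cdot\frac{\gamma^2n}{k}\le\frac{\gamma^2}{64}\cdot\frac{0.9\,n}{k}.
\]
The middle step uses $1/d\le\gamma^2/256$, the estimate \eqref{eq:B}, and $k\le64$. Together with (b), this gives (c).

\medskip
By \eqref{eq:easy}, the total failure probability is at most
\[
e^{-L}+k(1+d)e^{-3L}\le\frac{\delta}{12}+\frac{128\,\delta}{12^3}<\delta .\qedhere
\]
\end{proof}

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}[Hoeffding's inequality \cite{Hoe63}]\label{lem:hoeffding}
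If $Z$ is a sum of $n$ independent $\{0,1\}$-valued variables, then $\Pr(Z\le\E Z-tn)\le e^{-2nt^2}$ for all $t>0$.
\end{lemma}

\begin{lemma}[Matrix Chernoff inequality \cite{Tro12}]\label{lem:chernoff}
Let $M$ be a sum of independent positive semidefinite $d\times d$ random matrices, each with largest eigenvalue at most $\Lambda$, and let $m:=\lmax(\E M)$. Then for all $t>0$,
\[
\Pr\big(\lmax(M)>1.8\,m+t\Lambda\big)\le de^{-t}.
\]
\end{lemma}

This is a weakening of \cite[Theorem~1.1]{Tro12}, which states that $\Pr(\lmax(M)\ge um)\le d\exp\big((u-1-u\log u)\,m/\Lambda\big)$ for $u\ge1$. Indeed, $u\log u\ge2u-e$ gives $u-1-u\log u\le1.8-u$, and one takes $u=1.8+t\Lambda/m$. The case $m=0$ is trivial.

\begin{lemma}[Log-concave tails {\cite[Theorem~5.1 and Lemma~5.17]{LV07}}]\label{lem:tail}
Let $x$ be a log-concave random vector with mean $\mu$. If $v\cdot x$ has variance at most $s^2$, then $\Pr\big(|v\cdot(x-\mu)|>ts\big)\le e^{1-t}$ for all $t>0$.
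\end{lemma}

\end{document}
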